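# TUNING FINITE-DIFFERENCE ESTIMATORS IN HIGH DIMENSION: EXACT MINIMAX RISK AND THE THRESHOLD FOR FREE ADAPTATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the estimation of a $p$-dimensional gradient from $2np$ function evaluations with independent sub-Gaussian errors. Existing pilot schemes match the best central difference in the limit for a fixed function, under smoothness assumptions that make central differences suboptimal. We show that in high dimension, tuning can be optimal uniformly and against all sequential algorithms. Our pilot uses a vanishing share of the budget to select the nodes, weights and allocation of a finite-difference formula. When $p/\log^3 n\to\infty$, it attains the exact asymptotic minimax mean squared error over smoothness classes defined along the coordinate axes. The smoothness order, bias constant and noise level may be unknown, provided that the order is below a fixed bound and the natural perturbation scale lies in $[1/n,1/\log n]$. For third-order smoothness, under a fourth-moment condition on the coordinates of the bias, such adaptation is possible if and only if $p/\log n\to\infty$. For two-stage schemes that pilot all coordinates and then commit to a formula, it is possible if and only if $p/\log^3 n\to\infty$.

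## 1 INTRODUCTION

This paper concerns the tuning of finite-difference gradient estimators for a noisy black box. With $n$ differencing pairs, the central finite difference (CFD) has a mean squared error (MSE) of order $n^{-2/3}$ (Fox and Glynn 1989, Zazanis and Suri 1993). The perturbation size that gives the best leading constant depends on the third derivative and the noise variance, which are unknown.

Li and Lam (2020) proposed to estimate these quantities in a short pilot, arguing that rough estimates suffice, and raised the multi-dimensional problem. Li, Lam, and Peng (2026) give complete proofs and multi-dimensional extensions, and Liang et al. (2024) reuse the pilot samples. Lam et al. (2023) improve on a given tuning by weighting runs, without a pilot. Lam et al. (2021) show that, with known bounds on the bias and noise, CFD is minimax among linear estimators in one dimension. Against nonlinear estimators they leave a constant gap, which becomes polynomial in the dimension for their multivariate classes.

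The guarantees of Li and Lam (2020) and Li, Lam, and Peng (2026) are limits for a fixed function with five derivatives. For such a function, a higher-order formula has MSE of order $n^{-4/5}$ (Fabian 1967). The assumption that lets the pilot estimate the bias thus also lets one remove it, and the tuned CFD is then the wrong target. The question behind this line of work remains: can a procedure that does not know the bias be as accurate, to first order, as the best algorithm that knows a bound on it?

We show that the answer is governed by the dimension $p$. Tuning needs only the *norm* of the bias vector. When $p$ is large, this norm can be estimated on a budget far too small to estimate the vector itself. We obtain the following results for independent sub-Gaussian errors with comparable variances. The lower bounds hold already for Gaussian errors of known variance.

- **The whole formula can be tuned.** When $p$ is at least roughly the cube of the grid size, a two-stage procedure competes with every formula on a given grid of perturbation sizes, whatever its order, weights and allocation. The oracle inequality holds for every function, with a leading constant near one and an explicit remainder (Theorem 1). On the functions that are no harder for finite differences than the given one, no sequential algorithm beats this oracle in the worst case by more than a factor $1+9/\sqrt p$ (Theorem 2).
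- **The procedure is exactly minimax.** Suppose the natural perturbation scale is only known to lie in $[1/L,1/\log L]$, where $L\to\infty$ and $\log L=o(n)$. If $p/\log^3L\to\infty$, one procedure attains the exact asymptotic minimax risk over coordinatewise smoothness classes of every order up to a fixed bound (Theorem 3). For third-order smoothness, this risk is the oracle CFD expression of Li and Lam (2020).
- **There is a critical dimension.** In the same regime, for third-order smoothness with a fourth-moment condition on the bias, this adaptation is possible if and only if $p/\log L\to\infty$. For two-stage schemes that pilot all coordinates, the condition is $p/\log^3L\to\infty$ (Theorem 4).

Several ideas come from elsewhere. That adaptation is costly for a scalar functional (Lepski 1990, Brown and Low 1996) and free under global quadratic loss (Pinsker 1980, Efromovich and Pinsker 1984, Kneip 1994) is classical when the data are given. Here the tuning decides which data are collected, so it must be done on a vanishing part of the budget. That norms are cheaper than vectors underlies signal detection (Ingster and Suslina 2003) and the work of Kong and Valiant (2018). We use a selection rule of Goldenshluger and Lepski (2011) and the hardest-subproblem idea of Donoho and Liu (1991). Our sequential pilot adapts precision sampling (Andoni et al. 2011) and noisy search with backtracking (Feige et al. 1994). The optimal design of difference and extrapolation formulas was studied by Fabian (1968) and, under Gaussian process models, by Oates et al. (2024).

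Section 2 defines the benchmarks and Section 3 describes the procedure. Section 4 analyzes the pilot, and Section 5 the resulting MSE. Section 6 derives the minimax risk, Section 7 finds the critical dimension, and Section 8 concludes.

## 2 SETTING AND MOTIVATION

Let $f$ be a Borel function on the closed unit ball of $\mathbb R^p$ that is differentiable at $0$, and let $\theta=\nabla f(0)$. An evaluation at $x$ returns $\hat f(x)=f(x)+e$, where $e$ is a fresh independent error whose law may depend on $x$. We fix a known constant $\kappa\ge1$ and assume the following throughout.

**Assumption 1** For some unknown $\sigma>0$, every error satisfies $\mathbb Ee=0$, $\sigma^2/\kappa^2\le Var(e)\le\sigma^2$, and $\mathbb E\exp(te)\le\exp(\kappa^2\sigma^2t^2/2)$ for all real $t$.

In the *Gaussian model* all errors are $N(0,\sigma^2)$. An *algorithm* chooses at most $2np$ points of the ball, sequentially and possibly at random, and returns $\hat\theta$. Its MSE is $\mathbb E\|\hat\theta-\theta\|^2$, where $\|\cdot\|$ is the Euclidean norm. The positive constants $c,C$ depend only on $\kappa$ unless stated otherwise.

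A *sweep* at size $\delta\in(0,1]$ uses $2p$ evaluations to form

$$Y(\delta)=\left(\frac{\hat f(\delta e_i)-\hat f(-\delta e_i)}{2\delta}\right)_{i=1}^p,$$

where $e_1,\dots,e_p$ are the coordinate vectors. The budget therefore pays for $n$ sweeps. Put

$$g(\delta)=\mathbb EY(\delta),\quad b(\delta)=g(\delta)-\theta,\quad v(\delta)^2=\mathbb E\|Y(\delta)-g(\delta)\|^2,\quad \nu=\sigma\sqrt{p/(2n)}.$$

For a finitely supported real function $u$ of the size $\delta$, write $g(u)=\sum u(\delta)g(\delta)$, define $b(u)$ likewise, and let

$$|u|=\sum\frac{|u(\delta)|}{\delta},\qquad N(u)=\frac1{\sqrt n}\sum|u(\delta)|v(\delta).$$

Assumption 1 gives

$$\nu|u|/\kappa\le N(u)\le\nu|u|,\tag{1}$$

with equality on the right in the Gaussian model.

A *stencil* is such a function $w$ with $\sum w(\delta)=1$. It estimates $\theta$ by the $w$-weighted sum of the sweep averages at its nodes. CFD has one node, and Richardson extrapolation has several. By the Cauchy–Schwarz inequality, the best allocation of sweeps is proportional to $|w(\delta)|v(\delta)$. Ignoring rounding, its MSE is

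$$R(w)=\|b(w)\|^2+N(w)^2.$$

Our first benchmark is $R^*_\Delta(f)$, the infimum of $R(w)$ over all stencils with nodes in a set $\Delta$.

The second benchmark refers to smoothness. For $s,B>0$, let $\mathcal F(s,B)$ contain the functions for which there are vectors $\gamma_k\in\mathbb R^p$ with

$$\Big\|b(\delta)-\sum_{0<2k<s}\gamma_k\delta^{2k}\Big\|\le B\delta^s,\qquad 0<\delta\le1.$$

For integer $s$, this holds with $B=(\sum_iM_i^2)^{1/2}/(s+1)!$ whenever $|\partial_i^{s+1}f|\le M_i$ on the $i$-th axis. Call a stencil with nodes in $(0,\infty)$ *$s$-exact* if $\sum w(\delta)\delta^{2k}=0$ for $0<2k<s$. Define

$$c_s=\inf_{w\ s\text{-exact}}\Big\{\Big(\sum|w(\delta)|\delta^s\Big)^2+|w|^2\Big\},\qquad h=\Big(\frac\nu B\Big)^{1/(s+1)},\qquad V=\frac{c_s\nu^2}{h^2}.\tag{2}$$

We call $h$ the natural perturbation scale. By Hölder's inequality, every stencil satisfies

$$\Big(\sum|w(\delta)|\delta^s\Big)\,|w|^s\ge1,\tag{3}$$

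with equality for one node. Hence $c_s>0$, and one node is optimal for $s\le2$. For $s=2$ we get

$$V=\min_{\delta>0}\Big(B^2\delta^4+\frac{\nu^2}{\delta^2}\Big)=3\left(\frac{B^2p^2\sigma^4}{16n^2}\right)^{1/3},\tag{4}$$

attained at $\delta_*=2^{-1/6}h$. At $p=1$ this is the target of Li and Lam (2020).

In asymptotic statements, $p$ and $L$ depend on $n$, and we consider

$$L\to\infty,\qquad n/\log L\to\infty,\qquad h\in H_L=[1/L,\,1/\log L].\tag{5}$$

For example, if $s$, $\sigma$ and $B/\sqrt p$ are fixed, then $h\in H_n$ for all large $n$. The choice $L=n$ thus needs no knowledge of these quantities.

## 3 OVERVIEW OF THE TUNING PROCEDURE

We keep the Estimation and Minimization stages of Li and Lam (2020) but change what is estimated. For stencils $w$ and $a$, the difference $b(w)-b(a)=g(w-a)$ does not involve $\theta$. The pilot constructs a seminorm $\hat d(u)$ that approximates $\|g(u)\|$ for all $u$ at once. It then selects a reference stencil $a$ with very small bias, so that $\hat d(w-a)$ approximates $\|b(w)\|$. This reference may be much too noisy to estimate $\theta$, but it is accurate enough for measuring a norm.

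The estimates $\hat d$ and $\hat v_j$ used below are defined in Section 4. We write $\hat N(u)=n^{-1/2}\sum_j|u(\delta_j)|\hat v_j$ and $\hat\nu=\delta_1\hat v_1/\sqrt n$.

> **Algorithm 1: Two-Stage Stencil Selection**
>
> **Input:** a grid $\Delta=\{\delta_1<\dots<\delta_K\}\subset(0,1]$, reference stencils $a_1,\dots,a_J$ on $\Delta$ with $|a_1|\le\dots\le|a_J|$, and $\varepsilon\in(0,1/10]$.
>
> **Estimation:** At each $\delta_j$, run two batches of $m=\lfloor\varepsilon n/(2K)\rfloor$ sweeps. Compute $\hat d$ and $\hat v_1,\dots,\hat v_K$. Set
> $$t_l=3\varepsilon\hat\nu|a_l|,\qquad A_k=\max_{l\ge k}\big(\hat d(a_k-a_l)-t_l\big)_+.$$
> Let $\hat k$ minimize $A_k+t_k$, and put $\hat a=a_{\hat k}$.
>
> **Minimization:** Let $\hat w$ minimize $\hat R(w)=\hat d(w-\hat a)^2+\hat N(w)^2$ over stencils on $\Delta$ with $|w|\le\kappa|a_J|$. At each $\delta_j$, run
> $$n_j=m+\left\lceil(1-2\varepsilon)n\,\frac{|\hat w(\delta_j)|\hat v_j}{\sum_k|\hat w(\delta_k)|\hat v_k}\right\rceil$$
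> new sweeps, where $0/0=0$.
>
> **Return** the $\hat w$-weighted sum of the new sweep averages.

The minimization of $\hat R$ is a convex program. If $n\ge2K/\varepsilon$, then $m\ge\varepsilon n/(4K)$, the pilot uses at most $\varepsilon n$ sweeps, and the two stages together use at most $n$.

## 4 ESTIMATING BIAS NORMS

Let $\bar Y_j$ and $\bar Y_j'$ be the two batch averages at $\delta_j$. Let $X$ and $X'$ be the $p\times K$ matrices with columns $\delta_j\bar Y_j$ and $\delta_j\bar Y_j'$. Put $Q=(X^\top X'+X'^\top X)/2$, and obtain $Q_+$ by setting the negative eigenvalues of $Q$ to zero. With $z_j=u(\delta_j)/\delta_j$, define

$$\hat d(u)=(z^\top Q_+z)^{1/2},\qquad \hat v_j^2=\frac m2\|\bar Y_j-\bar Y_j'\|^2.$$

Let $\zeta$ be the smallest number such that, for all $u$ on $\Delta$ and all $j$,

$$\big|\hat d(u)-\|g(u)\|\big|\le\zeta\nu|u|/\kappa,\qquad|\hat v_j-v(\delta_j)|\le\zeta v(\delta_j).\tag{6}$$

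The following bound on $\zeta$ does not depend on $f$.

**Lemma 1** Suppose $n\ge2K/\varepsilon$. For every $t\ge0$, with $q=(K+t)/p$,

$$\mathbb P\Big(\zeta>C\sqrt{K/\varepsilon}\,(q^{1/4}+q^{1/2})\Big)\le6e^{-t}.$$

*Proof.* Write $X=G+E$ and $X'=G+E'$, where $G$ has columns $\delta_jg(\delta_j)$. The entries of $E$ and $E'$ are independent, centered, and sub-Gaussian with parameter $\omega=\kappa\sigma/\sqrt{2m}$. Let $\Pi$ be the projection onto the column space of $G$, and put

$$\alpha=\tfrac12\|\Pi(E+E')\|_{\rm op},\qquad\gamma=\sup_{\|z\|=1}|\langle Ez,E'z\rangle|.$$

For a unit vector $z$ and $y=\|Gz\|$, we have $|z^\top Qz-y^2|\le2\alpha y+\gamma$. Thus every eigenvalue of $Q$ is at least $-\alpha^2-\gamma$, and

$$(y-\alpha)^2-\alpha^2-\gamma\le z^\top Q_+z\le(y+\alpha)^2+2\gamma.$$

It follows that $|(z^\top Q_+z)^{1/2}-y|\le2\alpha+2\sqrt\gamma$. The vector $z$ associated with $u$ has $Gz=g(u)$ and $\|z\|\le|u|$, so

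$$\big|\hat d(u)-\|g(u)\|\big|\le(2\alpha+2\sqrt\gamma)|u|.$$

For fixed unit vectors $x$ and $z$, the variable $x^\top(E+E')z$ is sub-Gaussian with parameter $\sqrt2\omega$. Also, $\langle Ez,E'z\rangle$ is a sum of $p$ independent centered variables with sub-exponential norm at most $C\omega^2$. Apply the sub-Gaussian tail bound and Bernstein's inequality on $1/4$-nets of the unit spheres of $\mathbb R^K$ and of the range of $\Pi$. Each net has at most $9^K$ points (Vershynin 2018, Sections 2.8, 4.2 and 4.4). With probability at least $1-4e^{-t}$,

$$\alpha\le C\omega\sqrt{pq},\qquad\gamma\le C\omega^2p(\sqrt q+q).$$

Since $\omega\sqrt p=\kappa\nu\sqrt{n/m}\le2\kappa\nu\sqrt{K/\varepsilon}$, this controls the first inequality in (6).

Finally, $\delta_j^2\hat v_j^2$ is a sum of $p$ independent variables with sub-exponential norm at most $C\sigma^2$. Its mean is $\delta_j^2v(\delta_j)^2\ge p\sigma^2/(2\kappa^2)$. Bernstein's inequality and a union bound give $|\hat v_j^2/v(\delta_j)^2-1|\le C(\sqrt q+q)$ for all $j$, with probability at least $1-2e^{-t}$. The inequality $|x-1|\le|x^2-1|^{1/2}$ for $x\ge0$ finishes the proof. □

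## 5 MATCHING THE BEST STENCIL

The cost of not knowing an unbiased reference is measured by

$$\Gamma(f)=\min_k\Big\{\max_{l\ge k}\|b(a_l)\|+\varepsilon\nu|a_k|\Big\}.$$

Roughly, this is the root MSE that the best reference would have on the much larger budget $n/\varepsilon^2$. Section 6 shows that it is negligible relative to the minimax error.

**Theorem 1** Let $T=\delta_K|a_J|$. Suppose $n\ge2K/\varepsilon$ and $p\ge C_0\varepsilon^{-6}K^2(K+\log(T/\varepsilon))$, where $C_0$ is a sufficiently large constant depending on $\kappa$. Then, for every $f$, Algorithm 1 satisfies

$$\sqrt{\rm MSE}\le(1+C\varepsilon)\sqrt{R_\Delta^*(f)}+C\,\Gamma(f).$$

*Proof.* Abbreviate $R^*=R^*_\Delta(f)$ and $\Gamma=\Gamma(f)$. Let $\beta_k=\max_{l\ge k}\|b(a_l)\|$, and note that $\|b(a_J)\|\le\Gamma$. Given the pilot, the MSE is

$$Z^2=\|b(\hat w)\|^2+\sum_j\hat w(\delta_j)^2v(\delta_j)^2/n_j.$$

*The reference.* Suppose first that $\zeta\le\varepsilon$. By (1) and (6),

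$$2\varepsilon\nu|a_l|/\kappa\le t_l\le4\varepsilon\nu|a_l|.$$

For $k\le l$, the value $\hat d(a_k-a_l)$ is therefore within $t_l$ of $\|b(a_k)-b(a_l)\|$. Hence $A_k\le2\beta_k$, and $A_{\hat k}+t_{\hat k}\le2\beta_k+t_k$ for every $k$. If $\hat k\ge k$, then $\|b(\hat a)\|\le\beta_k$. If $\hat k<k$, then

$$\|b(\hat a)\|\le\beta_k+\hat d(\hat a-a_k)+t_k\le\beta_k+A_{\hat k}+2t_k\le3\beta_k+3t_k.$$

Minimizing over $k$ gives $\|b(\hat a)\|+\varepsilon\nu|\hat a|/\kappa\le C\Gamma$.

*The stencil.* Still assuming $\zeta\le\varepsilon$, every stencil on $\Delta$ satisfies

$$\big|\hat d(w-\hat a)-\|b(w)\|\big|\le C\Gamma+\varepsilon N(w),\qquad|\hat N(w)-N(w)|\le\varepsilon N(w).$$

Thus $|\hat R(w)^{1/2}-R(w)^{1/2}|\le C\Gamma+2\varepsilon R(w)^{1/2}$. For every $w$ with $|w|\le\kappa|a_J|$, it follows that

$$(1-2\varepsilon)R(\hat w)^{1/2}\le(1+2\varepsilon)R(w)^{1/2}+C\Gamma.$$

If $|w|>\kappa|a_J|$, then $N(w)\ge N(a_J)$ by (1), so $R(a_J)^{1/2}\le R(w)^{1/2}+\Gamma$. The last display therefore holds for all stencils on $\Delta$. By the choice of $n_j$, the variance term in $Z^2$ is at most $(1+\varepsilon)N(\hat w)^2/((1-\varepsilon)(1-2\varepsilon))$. We conclude that

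$$Z\le(1+C\varepsilon)\sqrt{R^*}+C\Gamma\qquad\text{on }\{\zeta\le\varepsilon\}.\tag{7}$$

*A failed pilot.* Now let $\zeta$ be arbitrary. Since $A_J=0$, we have $A_{\hat k}\le t_J$, and so $\hat d(\hat a-a_J)\le2t_J$. Since $\hat R(\hat w)\le\hat R(\hat a)$, we have $\hat d(\hat w-\hat a)\le\hat N(\hat a)$. Both bounds are at most $C(1+\zeta)\nu|a_J|$. Applying (6) to $\hat w-a_J$ gives

$$\|b(\hat w)\|\le\Gamma+C(1+\zeta)\nu|a_J|.$$

Since $n_j\ge m$, the variance term is at most $(4K/\varepsilon)N(\hat w)^2\le C(K/\varepsilon)\nu^2|a_J|^2$. Every stencil on $\Delta$ has $|w|\ge1/\delta_K$, so $T\ge1$ and $\nu|a_J|\le\kappa T\sqrt{R^*}$. Consequently,

$$Z\le\Gamma+C(1+\zeta)T\sqrt{K/\varepsilon}\,\sqrt{R^*}.\tag{8}$$

Take $t=4\log(T\sqrt K\varepsilon^{-3/2})$ in Lemma 1. The condition on $p$ gives $\mathbb P(\zeta>\varepsilon)\le6e^{-t}$, and integrating the tail bound of the lemma gives $\mathbb E\zeta^4\le C$. By the Cauchy–Schwarz inequality,

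$$\big(\mathbb E[(1+\zeta)^2\mathbf 1\{\zeta>\varepsilon\}]\big)^{1/2}\le Ce^{-t/4}=\frac{C\varepsilon^{3/2}}{T\sqrt K}.$$

Combining (7) and (8) by Minkowski's inequality proves the theorem. □

We next compare stencils with arbitrary algorithms. Let $\psi:(0,1]\to\mathbb R$ be Borel, with $\psi(0+)=r>0$ and $\delta|\psi(\delta)|\le\Omega$. For $\|z\|\le1$, define

$$f_z(x)=\langle z,x\rangle\psi(\|x\|),\qquad f_z(0)=0.\tag{9}$$

This function has gradient $rz$ at $0$ and bias $b(\delta)=(\psi(\delta)-r)z$. Let $\pi$ be the probability density on the unit ball proportional to $(1-\|z\|^2)^{1+\sqrt p}$.

**Lemma 2** In the Gaussian model, an algorithm with query points $x_t$ satisfies

$$\int{\rm MSE}(f_z)\,\pi(z)\,dz\ge\frac{r^2}{1+9/\sqrt p+S/\nu^2},\qquad S=\frac1{2np}\,\mathbb E\sum_t\|x_t\|^2\psi(\|x_t\|)^2\le\Omega^2.$$

The expectation in $S$ includes $z\sim\pi$, and queries at $0$ contribute zero.

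*Proof.* We use the van Trees argument (Gill and Levit 1995). Let $\hat z=\hat\theta/r$, and let $U$ be the gradient in $z$ of the joint log-density of $z$ and the observations. Integration by parts gives $\mathbb E\langle\hat z-z,U\rangle=p$. Hence $\mathbb E\|\hat z-z\|^2\ge p^2/\mathbb E\|U\|^2$.

Writing $\xi_t$ for the errors, we have

$$U=\nabla\log\pi(z)+\sigma^{-2}\sum_t\xi_t\,x_t\,\psi(\|x_t\|).$$

Given $z$, the second term is a sum of martingale differences. It is therefore orthogonal to the first, and its second moment is $2npS/\sigma^2=p^2S/\nu^2$. With $\alpha=1+\sqrt p$, the variable $\|z\|^2$ has the ${\rm Beta}(p/2,\alpha+1)$ law, so

$$\mathbb E\|\nabla\log\pi(z)\|^2=4\alpha^2\,\mathbb E\frac{\|z\|^2}{(1-\|z\|^2)^2}=\frac{\alpha p(p+2\alpha)}{\alpha-1}\le p^2(1+9/\sqrt p).$$

Substitution gives the bound. □

**Theorem 2** Consider the Gaussian model, and let $\Delta$ be $(0,1]$ or a nonempty finite subset of it. Given $f$, let $\mathcal D$ be the set of functions on which every stencil on $\Delta$ has a value $R(w)$ no larger than it has on $f$. Then every algorithm satisfies

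$$\sup_{\mathcal D}{\rm MSE}\ge\frac{R^*_\Delta(f)}{1+9/\sqrt p}.$$

*Proof.* The set of pairs $(b(w),y')$, with $w$ a stencil on $\Delta$ and $y'\ge\nu|w|$, is convex. Let $(\beta,y)$ be the point of its closure nearest to the origin. Then $y>0$ and $\|\beta\|^2+y^2=R^*$, where $R^*=R^*_\Delta(f)$. The projection inequality gives

$$\langle\beta,b(w)\rangle+y\nu|w|\ge R^*\qquad\text{for every stencil on }\Delta.$$

Put $\phi(\delta)=\langle\beta,b(\delta)\rangle$ and $\mu=\inf_{\delta\in\Delta}(\phi(\delta)+y\nu/\delta)$. Stencils with one node show that $\mu\ge R^*$. Placing weights $1+t$ and $-t$ at $\delta$ and $\delta'$, and letting $t\to\infty$, shows that $\phi(\delta)+y\nu/\delta\ge\phi(\delta')-y\nu/\delta'$. Hence $|\mu-\phi(\delta)|\le y\nu/\delta$ on $\Delta$.

Fix $x>\|\beta\|$. Define $\psi=(\mu-\phi)/x$ on $\Delta$, and $\psi(\delta)=\min(\mu,y\nu/\delta)/x$ elsewhere. Since $b(\delta)\to0$ as $\delta\to0$, we may take $r=\mu/x$ and $\Omega=y\nu/x$. The bias of a stencil $w$ on $f_z$ is $-z\langle\beta,b(w)\rangle/x$, whose norm is at most $\|b(w)\|$. Thus $f_z\in\mathcal D$. Lemma 2 gives the lower bound $(1+9/\sqrt p)^{-1}\mu^2/(x^2+y^2)$. Let $x\downarrow\|\beta\|$. □

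## 6 ATTAINING THE EXACT MINIMAX RISK

We now show that $V$ in (2) is the asymptotic minimax risk, and that Algorithm 1 attains it without knowing $s$, $B$ or $\sigma$.

**Theorem 3**

(a) In the Gaussian model, for all $n,p,s,B$, every algorithm satisfies $\sup_{\mathcal F(s,B)}{\rm MSE}\ge V/(1+9/\sqrt p)$.

(b) Fix $\bar s>0$. Suppose that (5) holds and $p/\log^3L\to\infty$. There are inputs to Algorithm 1, depending only on $n,p,L,\bar s,\kappa$ and having $\varepsilon\to0$, such that for every $s\in(0,\bar s]$,

$$\limsup_{n\to\infty}\ \sup\frac{\rm MSE}{V}\le1.$$

The supremum is over all noise laws satisfying Assumption 1, all $\sigma$ and $B$ with $h\in H_L$, and all $f\in\mathcal F(s,B)$.

*Proof.* (a) Consider the pairs $(x',y')$ such that $x'\ge\sum|w(\delta)|\delta^s$ and $y'\ge|w|$ for some $s$-exact stencil $w$. They form a convex set. Let $(x,y)$ be the point of its closure nearest to the origin. Then $x^2+y^2=c_s$, and $x,y>0$ by (3). By the projection inequality and homogeneity,

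$$c_s\Big|\sum u(\delta)\Big|\le\sum|u(\delta)|(x\delta^s+y/\delta)$$

for every finitely supported $u$ on $(0,\infty)$ that annihilates the powers $\delta^{2k}$, $0<2k<s$.

By the Hahn–Banach theorem, $u\mapsto c_s\sum u(\delta)$ extends from this subspace to all finitely supported $u$, with the same bound. The extension differs from $c_s\sum u(\delta)$ by a linear combination of the finitely many moment functionals. Evaluating it at point masses gives a polynomial

$$P(\delta)=c_s+\sum_{0<2k<s}\lambda_k\delta^{2k}\qquad\text{with}\qquad|P(\delta)|\le x\delta^s+y/\delta\quad(\delta>0).$$

Define

$$\psi(\delta)=\frac{\nu}{hx}\,{\rm sgn}\big(P(\delta/h)\big)\,\big(|P(\delta/h)|-x(\delta/h)^s\big)_+.$$

This differs from $\nu P(\delta/h)/(hx)$ by at most $(\nu/h)(\delta/h)^s=B\delta^s$. Hence $f_z\in\mathcal F(s,B)$ for $\|z\|\le1$. We may take $r=\nu c_s/(hx)$ and $\Omega=\nu y/x$, for which $r^2/(1+\Omega^2/\nu^2)=V$. Lemma 2 gives (a).

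(b) In this part constants may also depend on $s$ and $\bar s$. Let $1/\varepsilon\ge10$ be an integer, and put $\ell=\lceil\bar s/2\rceil$ and $J=\lceil\log_2(L/\varepsilon)\rceil$. Use the grid

$$\Delta=\{2^{-j\varepsilon}:0\le j\le(J+\ell)/\varepsilon\}.$$

Let $a$ be the stencil on $1,1/2,\dots,2^{-\ell}$ that annihilates $\delta^2,\dots,\delta^{2\ell}$. For $1\le k\le J$, obtain $a_k$ by multiplying its nodes by $2^{-k}$. Then $K\le C\varepsilon^{-1}\log(L/\varepsilon)$ and $T\le CL/\varepsilon$. We can therefore let $\varepsilon\to0$ so slowly that the conditions of Theorem 1 hold for all large $n$. None of these choices involves $s$.

For $f\in\mathcal F(s,B)$, we have $\|b(a_k)\|\le CB2^{-ks}$ and $|a_k|=2^k|a|$. Choosing $2^{-k}$ within a factor two of $\varepsilon^{1/(s+1)}h$ gives

$$\Gamma(f)\le C\varepsilon^{s/(s+1)}\nu/h=o(\sqrt V).\tag{10}$$

It remains to bound $R^*_\Delta(f)$. Fix $\eta>0$ and an $s$-exact stencil whose objective in (2) is at most $c_s+\eta$. Multiply its nodes by $h$. For large $n$, uniformly over $h\in H_L$, these nodes lie in $[\varepsilon/L,1]$. Move each to a grid point within a factor $2^\varepsilon$.

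An $s$-exact stencil has at least as many nodes as it has linear constraints, including $\sum w(\delta)=1$. Otherwise the homogeneous constraints would force it to vanish. The Vandermonde matrix of the constraints thus has full row rank, and an $O(\varepsilon)$ change of the weights restores them. By scaling, the implied constant depends on the chosen stencil but not on $h$. Since $Bh^s=\nu/h$, the resulting stencil shows that

$$R^*_\Delta(f)\le(c_s+\eta+O(\varepsilon))\,\nu^2/h^2.$$

Theorem 1 and (10) bound the limit superior by $1+\eta/c_s$. Let $\eta\downarrow0$. □

With $\bar s\ge4$, the same procedure attains the CFD value (4) for $s=2$ and the optimal constant at the rate $n^{-4/5}$ for $s=4$. The hard functions (9) obey the same bias bounds in every orthonormal basis. The lower bound therefore also holds if smoothness is required in all such bases.

For later use, the hard profile for $s=2$ and its parameters are

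$$\psi(\delta)=B(3\delta_*^2-\delta^2)_+,\qquad r^2=3V,\qquad\Omega^2=2\nu^2.\tag{11}$$

## 7 LOCATING THE CRITICAL DIMENSION

We now fix $s=2$ and ask how large $p$ must be. For $x\in\mathbb R^p$, let

$$\|x\|_{(q)}=\sqrt p\,\Big(\frac1p\sum_i|x_i|^q\Big)^{1/q}.$$

This is nondecreasing in $q$ and equals $\|x\|$ at $q=2$. Define

$$\mathcal F^\circ(B)=\{f\in\mathcal F(2,B):\|b(\delta)\|_{(4)}\le2B\delta^2\text{ for }0<\delta\le1\}.$$

The added condition keeps a few coordinates from carrying all of the permitted bias. It holds, for example, if $|\partial_i^3f|\le6B/\sqrt p$ on the $i$-th axis for each $i$. The proof below shows that $V$ is still an asymptotic lower bound for the minimax risk over this class when $p\to\infty$.

Call a sequence of algorithms *sharply adaptive* if $\limsup_n\sup{\rm MSE}/V\le1$, where the supremum is over $h\in H_L$ and $f\in\mathcal F^\circ(B)$. A *two-stage scheme* runs pilot sweeps at a predetermined list of sizes. It then chooses a stencil and an allocation of the remaining sweeps, and returns the weighted sum of the new sweep averages. Algorithm 1 is an example.

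**Theorem 4** Suppose that (5) holds.

(a) A sharply adaptive sequence of algorithms exists if and only if $p/\log L\to\infty$.

(b) A sharply adaptive sequence of two-stage schemes exists if and only if $p/\log^3L\to\infty$.

The existence statements hold uniformly under Assumption 1 with $\sigma$ unknown. The nonexistence statements hold in the Gaussian model with $\sigma$ known.

Sufficiency in (b) follows from Theorem 3. We first prove the two necessity statements, and then construct the algorithm for (a).

### 7.1 Necessity

Work in the Gaussian model with a sharply adaptive sequence. For large $n$, its MSE is at most $2V$ on each of the classes. Let $B_0=\nu\log^3L$, which corresponds to $h=1/\log L$, and let $V_0=c_2\nu^2\log^2L$ be the associated value of $V$. Let $\mathcal R$ be the set of powers of two in $[L^{-1/2},L^{-1/4}]$. It has at least $c\log L$ elements.

For $f_0\in\mathcal F^\circ(B_0)$, $\rho\in\mathcal R$ and $z\in\{\pm p^{-1/2}\}^p$, define

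$$f_{\rho,z}(x)=f_0(x)+\frac{A\nu}\rho\langle z,x\rangle\big(1-\|x\|^2/\rho^2\big)_+,\qquad A=100.$$

For large $L$, both $f_0$ and $f_{\rho,z}$ belong to $\mathcal F^\circ(2A\nu/\rho^3)$. This class has $h=\rho(2A)^{-1/3}\in H_L$. On both functions, therefore,

$${\rm MSE}\le2c_2(2A)^{2/3}\frac{\nu^2}{\rho^2}\le\frac14\Big(\frac{A\nu}{2\rho}\Big)^2.\tag{12}$$

We also use the elementary bound

$$\sum_{\rho\in\mathcal R}(\delta/\rho)^2\mathbf 1\{\delta\le\rho\}\le\tfrac43\,\mathbf 1\{\delta\le L^{-1/4}\}.\tag{13}$$

*Proof of necessity in (a).* The gradients of $f_0$ and $f_{\rho,z}$ are at distance $A\nu/\rho$. By (12) and Markov's inequality, the two laws of the algorithm's history are at total variation distance at least $1/2$. By Pinsker's inequality, their Kullback–Leibler divergence is at least $1/2$. Computing the divergence by the chain rule and averaging over $z$ gives

$$\frac12\le\frac{A^2}{4n}\,\mathbb E_{f_0}\sum_t(\|x_t\|/\rho)^2\mathbf 1\{\|x_t\|\le\rho\}.$$

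Sum over $\rho$ and use (13). Under every $f_0\in\mathcal F^\circ(B_0)$, the expected number of queries with $\|x_t\|\le L^{-1/4}$ is at least $cn\log L$. The budget is $2np$, so $p\to\infty$.

Suppose that $p/\log L$ is bounded along a subsequence. These small queries then take an expected share at least $\lambda_0>0$ of the budget. Apply Lemma 2 to the profile (11) with $B=B_0$. We have $f_z\in\mathcal F^\circ(B_0)$ whenever $\|z\|_{(4)}\le2$. This event has $\pi$-probability tending to one, because a uniform unit vector $U$ satisfies $\|U\|_{(4)}^4\to3$ in probability.

A small query has $\|x\|^2\psi(\|x\|)^2\le3V_0L^{-1/2}=o(\nu^2)$. Thus $S\le(1-\lambda_0+o(1))\,2\nu^2$. Project the estimate onto the ball of radius $r$. This does not increase its loss on any $f_z$, and it bounds the loss by $12V_0$. The Bayes risk of the projected estimate is then at most $(1+o(1))V_0$. By Lemma 2 it is at least $3V_0/(3-2\lambda_0+o(1))$, a contradiction. □

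The last step with $\lambda_0=0$ shows that the minimax risk over any $\mathcal F^\circ(B)$ is at least $(1-o(1))V$ when $p\to\infty$.

*Proof of necessity in (b).* Let the pilot consist of $\lambda n$ sweeps at sizes $\delta_t$. Take the profile (11) with $B=B_0$ and any $z\in\{\pm p^{-1/2}\}^p$, so that $f_z\in\mathcal F^\circ(B_0)$. On this function, a selected stencil $w$ has conditional MSE at least

$$(r-\Omega|w|)_+^2+\frac{\nu^2|w|^2}{1-\lambda}\ge\frac{r^2}{1+(1-\lambda)\Omega^2/\nu^2}=\frac{3V_0}{3-2\lambda}.$$

Sharp adaptivity therefore forces $\lambda\to0$.

Let $W_\rho=\sum_t(\delta_t/\rho)^2\mathbf 1\{\delta_t\le\rho\}$. By (13), some $\rho\in\mathcal R$ has $W_\rho\le C\lambda n/\log L$. Fix this $\rho$, take $f_0=0$, and let $\mathcal E$ be the event that the selected stencil satisfies $|\hat w|\ge1/(2\rho)$.

Under $f_0$, we have $\nu^2\mathbb E|\hat w|^2\le2V_0$. Hence $\mathbb P_0(\mathcal E)\le C\rho^2\log^2L\le L^{-1/3}$ for large $L$. Outside $\mathcal E$, we have $\sum_{\delta\le\rho}|\hat w(\delta)|<1/2$, so the bias on $f_{\rho,z}$ has norm at least $A\nu/(2\rho)$. By (12), $\mathcal E$ has probability at least $3/4$ under each $f_{\rho,z}$. Let $\bar{\mathbb P}$ be the law of the pilot averaged over $z$. The data-processing inequality gives

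$${\rm KL}(\bar{\mathbb P}\,\|\,\mathbb P_0)\ge\tfrac14\log L-\log2.$$

After standardization, the pilot consists of $p$ independent blocks, one for each coordinate. Each block has law $N(0,I)$ under $\mathbb P_0$ and law $\frac12N(\mu,I)+\frac12N(-\mu,I)$ under $\bar{\mathbb P}$, where $\|\mu\|^2\le A^2W_\rho/n$. The likelihood ratio of one block has second moment $\cosh(\|\mu\|^2)$ under $\mathbb P_0$. By Jensen's inequality,

$${\rm KL}(\bar{\mathbb P}\,\|\,\mathbb P_0)\le p\log\cosh(\|\mu\|^2)\le\frac{p\|\mu\|^4}2\le\frac{Cp\lambda^2}{\log^2L}.$$

Thus $p\lambda^2\ge c\log^3L$. Since $\lambda\to0$, we obtain $p/\log^3L\to\infty$. □

### 7.2 A Sequential Pilot

To reach the threshold in (a), each scale must be screened with about $n$ evaluations in total, which is the cost of estimating a single coordinate. We do this by measuring a few random coordinates precisely and the others coarsely.

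Fix a small $\varepsilon>0$. Let $M=\lceil\log_2(L/\varepsilon)\rceil$ and $m'=\lceil n/\varepsilon^3\rceil$, and put

$$\rho_j=2^{j-M},\qquad\tau_j=\varepsilon\nu/\rho_j\quad(0\le j\le M),\qquad D_j=g(\rho_{j+1})-g(\rho_j)\quad(0\le j<M).$$

> **Algorithm 2: Sequential Screening**
>
> **Noise level:** From two sweeps $Y,Y'$ at size $1$, compute $\tilde\nu=\|Y-Y'\|/\sqrt{2n}$.
>
> **Test $j$:** Draw $k_1,\dots,k_p$ independently and uniformly from $\{1,\dots,p\}$, and put $m_i=\lceil m'k_i^{-11/10}\rceil$. If $\sum_im_i>10^4(p+11m')$, raise an alarm without sampling. Otherwise estimate each coordinate $D_{j,i}$ by the difference $\hat D_{j,i}$ of two CFD averages, using $m_i$ pairs at each of $\rho_{j+1}$ and $\rho_j$. Raise an alarm if
> $$\sqrt p\,|\hat D_{j,i}|>k_i^{3/5}\varepsilon\tilde\nu/\rho_j\quad\text{for some }i.$$
>
> **Search:** Start with $j=0$ and a counter at $0$. Repeat the following $4M$ times, stopping early if $j=M$. Run a fresh Test $j$. After an alarm, increase the counter by one. Otherwise, decrease the counter by one if it is positive, and increase $j$ by one if it is zero. Let $\hat\jmath$ be the final index, and put $\hat\rho=\rho_{\hat\jmath}$.
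>
> **Return** the output of Algorithm 1 with $\lfloor(1-\varepsilon)n\rfloor$ sweeps, the grid $\{\hat\rho(1+\varepsilon)^i:i\ge0\}\cap(0,\min(1,\hat\rho/\varepsilon)]$, and CFD at $\hat\rho$ as the only reference.

**Lemma 3** There are $c_0\in(0,1)$ and $\varepsilon_0>0$, depending only on $\kappa$, such that the following hold for $\varepsilon\le\varepsilon_0$, conditionally on $\tilde\nu$.

(i) If $\tilde\nu\ge\nu/(2\kappa)$ and $\|D_j\|\le c_0\tau_j$, then Test $j$ raises an alarm with probability at most $10^{-3}$.

(ii) With $\bar\tau_j=\tau_j\max(1,\tilde\nu/\nu)$, the probability $q_j$ of no alarm satisfies

$$q_j\le\exp\Big(\tfrac12-\tfrac12\big(\|D_j\|_{(5/3)}/(2\bar\tau_j)\big)^{5/3}\Big).$$

*Proof.* For the analysis, generate the estimates $\hat D_{j,i}$ even when the sampling limit is exceeded. Assumption 1 gives

$$\mathbb P\big(\sqrt p\,|\hat D_{j,i}-D_{j,i}|\ge x\tau_j\,\big|\,k_i\big)\le2\exp\Big(-\frac{x^2k_i^{-11/10}}{4\kappa^2\varepsilon}\Big).\tag{14}$$

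(i) Since $\mathbb E\sum_im_i\le p+11m'$, the limit is exceeded with probability at most $10^{-4}$. Any other alarm requires that, for some $i$, either $\sqrt p\,|D_{j,i}|$ or $\sqrt p\,|\hat D_{j,i}-D_{j,i}|$ exceeds $k_i^{3/5}\tau_j/(4\kappa)$. By a union bound, the first possibility has probability at most

$$\frac1p\sum_i\big(4\kappa\sqrt p\,|D_{j,i}|/\tau_j\big)^{5/3}=\big(4\kappa\|D_j\|_{(5/3)}/\tau_j\big)^{5/3}\le(4\kappa c_0)^{5/3}.$$

By (14), the second has probability at most $2\sum_{k\ge1}\exp(-k^{1/10}/(64\kappa^4\varepsilon))$. Both are below $10^{-4}$ when $c_0$ and $\varepsilon_0$ are small.

(ii) If there is no alarm, then all of the independent events $\mathcal E_i=\{\sqrt p\,|\hat D_{j,i}|\le k_i^{3/5}\bar\tau_j\}$ occur. Put $y_i=(\sqrt p\,|D_{j,i}|/(2\bar\tau_j))^{5/3}$. When $k_i\le y_i$, the event $\mathcal E_i$ requires the deviation in (14) with $x=y_i^{3/5}$. In that case $y_i^{6/5}k_i^{-11/10}\ge y_i/k_i\ge1$. For $\varepsilon\le1/(8\kappa^2)$, it follows that $\mathbb P(\mathcal E_i\mid k_i)\le\exp(-y_i/k_i)$.

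If $y_i\ge p$, this gives $\mathbb P(\mathcal E_i)\le\exp(-y_i/p)$. If $y_i<p$, it gives $\mathbb P(\mathcal E_i)\le1-\lfloor y_i\rfloor/(2p)$. In both cases $\mathbb P(\mathcal E_i)\le\exp(-(y_i-1)/(2p))$. Multiplying over $i$ proves (ii). □

*Proof of sufficiency in Theorem 4(a).* Fix a sufficiently small $\varepsilon$. The constants $c,C$ below do not depend on it. We have $M\to\infty$, $M=o(p)$ and $M=o(n)$. The screening uses $O(Mp+Mn/\varepsilon^3)=o(np)$ evaluations, so Algorithm 2 respects the budget for large $n$.

Let $f\in\mathcal F^\circ(B)$ and $h\in H_L$. Then $\|D_j\|\le5B\rho_j^2$ and $\|D_j\|_{(4)}\le10B\rho_j^2$. Let $j_0$ be the first index with $5B\rho_j^2>c_0\tau_j$, that is, with $\rho_j^3>c_0\varepsilon h^3/5$. Since $\rho_0\le\varepsilon h$ and $\rho_M=1$, we have $1\le j_0\le M$ and

$$c\varepsilon^{1/3}h\le\rho_{j_0}\le C\varepsilon^{1/3}h,\qquad B\rho_{j_0}^2+\tau_{j_0}\le C\varepsilon^{2/3}\sqrt V.\tag{15}$$

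*The search rarely stops too early.* The index minus the counter rises by one at each step without an alarm, and falls by one at each alarm. If $\hat\jmath<j_0$, then all $4M$ tests had index below $j_0$, and at least $M$ of them raised alarms. Bernstein's inequality gives $\mathbb P(\tilde\nu<\nu/(2\kappa))\le2e^{-cp}$. By Lemma 3(i) and a union bound over the positions of $M$ alarms,

$$\mathbb P(\hat\jmath<j_0)\le2e^{-cp}+2^{4M}10^{-3M}=o(4^{-M}).\tag{16}$$

*The selected size has small bias.* Telescoping gives

$$\|b(\hat\rho)\|\le B\rho_{j_0}^2+\sum_{j_0\le j<M}\|D_j\|\,\mathbf 1\{\hat\jmath>j\}.$$

To move past $j$, the tests at $j$ without an alarm must at some time outnumber those with one. Given $\tilde\nu$, the gambler's ruin formula bounds this probability by $\min(1,q_j/(1-q_j))\le2q_j$. Hölder's inequality gives $\|D_j\|\le\|D_j\|_{(5/3)}^{5/7}\|D_j\|_{(4)}^{2/7}$. Together with Lemma 3(ii), this yields

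$$\|D_j\|\sqrt{2q_j}\le C\,\bar\tau_j^{5/7}(B\rho_j^2)^{2/7}.$$

The right side is proportional to $\rho_j^{-1/7}$, so its sum over $j\ge j_0$ is at most a constant times its first term. Apply Minkowski's inequality given $\tilde\nu$, and then use (15) and $\mathbb E\tilde\nu^2\le\nu^2$. We obtain

$$\big(\mathbb E\|b(\hat\rho)\|^2\big)^{1/2}\le C\varepsilon^{2/3}\sqrt V.\tag{17}$$

*The final estimate.* In the call to Algorithm 1, $K$ and $T$ are bounded in terms of $\varepsilon$ alone. Theorem 1 therefore applies for large $n$. The reduced budget changes its bound by a factor $1+O(\varepsilon)$. Given the screening, the root MSE is thus at most

$$(1+C\varepsilon)\sqrt{R^*_\Delta(f)}+C\|b(\hat\rho)\|+C\varepsilon\nu/\hat\rho.$$

There are three cases.

- If $\hat\jmath\ge j_0$ and $\hat\rho\le\delta_*$, then $\hat\rho/\varepsilon\ge\delta_*$ by (15). The grid has a point in $[\delta_*/(1+\varepsilon),\delta_*]$, so $\sqrt{R^*_\Delta(f)}\le(1+\varepsilon)\sqrt V$.
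- If $\hat\jmath\ge j_0$ and $\hat\rho>\delta_*$, then CFD at $\hat\rho$ gives $\sqrt{R^*_\Delta(f)}\le\|b(\hat\rho)\|+\nu/\delta_*\le\|b(\hat\rho)\|+\sqrt V$.
- If $\hat\jmath<j_0$, then CFD at $\hat\rho$ bounds the whole expression by $C\|b(\hat\rho)\|+C2^M\nu$.

In the first two cases, $\varepsilon\nu/\hat\rho\le\tau_{j_0}$. Since $\nu\le\sqrt V$, (15), (16) and (17) give

$$\sqrt{\rm MSE}\le\big(1+C\varepsilon^{2/3}+o(1)\big)\sqrt V,$$

uniformly over $f$, $h$ and the noise law. Letting $\varepsilon\to0$ sufficiently slowly completes the proof. □

## 8 CONCLUSION

Over the coordinatewise smoothness classes studied here, the dimension decides whether tuning can be free to first order. In high dimension, a negligible pilot can choose the entire finite-difference formula, and no sequential algorithm has a better first-order worst-case MSE. For third-order smoothness with the fourth-moment condition, and with $L=n$, the critical dimension is of order $\log n$ for general algorithms and $\log^3n$ for two-stage schemes. In fixed dimension, no algorithm attains the oracle CFD value uniformly over these classes.

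The constants in our dimension conditions are large, and we have not tested the procedures numerically. Without the fourth-moment condition, Theorem 4(b) and the necessity part of Theorem 4(a) still hold, but we only know that the threshold for general algorithms lies between $\log L$ and $\log^3L$. Common random numbers and heavy-tailed errors fall outside our assumptions and are natural next cases.
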